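\documentclass[preprint,12pt]{elsarticle}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}
\title{Exact Orders of Condition Numbers for Deterministic Shallow Networks with Localized Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bi and Deng proved that the Sobolev Gram matrices of their Gaussian and tanh-difference ridge families, with $N\asymp M^d$ features, satisfy $\log\kappa_2\le CM^2/\log M$. We determine the exact order of $\log\kappa_2$ on every bounded Lipschitz domain in $\R^d$, $d\ge2$, for both activations, for raw and normalized columns, and for midpoint and Gauss-Legendre offsets. Unless the convex hull of the domain is a ball centered at the origin, the order for normalized Gaussian columns is $M$ in the plane and $M\log M$ in higher dimensions, and the order for the other three matrices is $M^2/\log M$. On a centered disc with midpoint offsets, it is $M^{2/3}(\log M)^{1/3}$ for the Gaussian and $M^{1/2}\log M$ for the tanh difference. These two sublinear orders are also exact on every $C^{1,1}$ domain, in every dimension, when exterior features are removed and the directions are quasi-uniform. With exterior features removed, we lower the known planar Gaussian bound $O(M)$ to $O(M^{4/5}\log^6M)$ on all Lipschitz domains.
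\end{abstract}
\begin{keyword}
Gram matrix \sep condition number \sep ridge function \sep shallow network \sep propagation of smallness
\MSC[2020] Primary 65F35 \sep Secondary 41A30, 68T07
\end{keyword}
\end{frontmatter}

\section{Introduction}

This paper determines the growth of the condition numbers of Sobolev Gram matrices for the deterministic ridge families of Bi and Deng \cite{BD0,BD1}. The domain $\Omega\subset\R^d$, $d\ge2$, is nonempty, bounded and Lipschitz, and $R=\sup_{x\in\Omega}|x|$. At resolution $M$, a family consists of $N\asymp M^d$ functions $\sigma((\omega\cdot x-b)/\eps)$, where $\sigma$ is a Gaussian or a difference of two hyperbolic tangents. The directions $\omega$ form a product grid on the sphere, and the offsets $b$ fill an interval slightly longer than $(0,R)$. For suitable parameters, these families approximate Sobolev functions at the optimal rate. Their Gram matrices measure how well a function in the span determines its coefficients.

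Ill-conditioning of networks with fixed hidden parameters is well documented. Mao et al.\ \cite{MXX} observe it in Galerkin computations, and Ming and Yu \cite{MY} prove exponential lower bounds for sampled Fourier and tanh features with bounded weights. Liu et al.\ \cite{LMX} give spectral estimates for localized $\mathrm{ReLU}^k$ features. In one variable, Erd\'elyi \cite{Erd} proves a sharp Remez inequality for sums of shifted Gaussians.

The closest results appear in two versions of a preprint of Bi and Deng. Write $T=\log(M+2)$. The main theorem of \cite{BD1} states that
\begin{equation}\label{eq:old}
 \log\kappa_2\le CM^2/T
\end{equation}
for both activations, with raw or normalized columns. For three of these four matrices, it is matched on certain ellipsoids with special angular grids. Three problems are left open there: the order for normalized Gaussian columns, the orders on centered balls, and lower bounds for Gauss-Legendre offsets.

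The version \cite{BD2} treats a smaller family, which we call \emph{trimmed}, from which the features centered far outside $\Omega$ are removed. For that family it proves
\begin{equation}\label{eq:old2}
 \log\kappa_2\le CM\quad(d=2),\qquad \log\kappa_2\le CMT\quad(d\ge3),
\end{equation}
with a matching lower bound on the unit ball when $d\ge3$. On a centered ball, the trimmed family coincides with the midpoint family of \cite{BD1}.

We solve the three problems and improve on both \eqref{eq:old} and \eqref{eq:old2}.
\begin{enumerate}
\item For the families of \cite{BD1}, Theorem~\ref{thm:main} gives the exact order of $\log\kappa_2$ on each individual domain. The order depends on $\Omega$ only through whether $\overline\Omega$ contains the sphere of radius $R$ about the origin. For normalized Gaussian columns, the exponent $N^{2/d}/\log N$ in \eqref{eq:old} drops on every domain to at most $N^{1/2}$ if $d=2$, and to exactly $N^{1/d}\log N$ if $d\ge3$.
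\item On a centered disc with midpoint offsets, the exact orders are $M^{2/3}T^{1/3}$ for the Gaussian and $M^{1/2}T$ for the tanh difference. By Theorem~\ref{thm:trim}, the same orders hold for the trimmed family on every planar $C^{1,1}$ domain. They persist in all dimensions if the product grid is replaced by quasi-uniform directions.
\item For the trimmed Gaussian family, $\log\kappa_2\le CM^{4/5}T^6$ on every planar domain allowed in \cite{BD2}. For this activation, the planar bound in \eqref{eq:old2} is therefore never attained.
\end{enumerate}

Several ingredients come from earlier work. Separating ridge directions by homogeneous polynomials goes back to Diaconis and Shahshahani \cite{DS}, and we use the polynomials constructed for the product grid in \cite{BD1}. From \cite{BD2} we take the reduction to the distance of one profile from polynomials, the placement of the observation region near a chosen offset, differential elimination of Gaussians, and the pairing of tanh poles. Our lower bounds for exterior offsets adapt those of \cite{BD1}.

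The sublinear orders need two further steps. First, we replace integration by parts, which loses a factor $e^{CM}$, by the ridge expansion of Logan and Shepp \cite{LS} and Petrushev \cite{Pet}, which loses only a power of $M$. Second, we compare a profile with a polynomial on the smallest complex disc where their growth rates differ. For domains with corners we also use the arithmetic of the parameter grid.

Section~\ref{sec:main} states the results, and Section~\ref{sec:sel} isolates one direction. Sections~\ref{sec:G} and~\ref{sec:D} recover the coefficients for the two activations. Section~\ref{sec:gram} deduces the upper bounds, and Section~\ref{sec:low} proves the lower bounds.

\section{Ridge families and the main theorems}\label{sec:main}

Throughout, $M$ is sufficiently large. The positive constants $c,C$ may depend on $\Omega$, the Sobolev order $m$ and the fixed construction parameters, but not on $M$, the indices or the coefficients. We write $B_\rho(x)$ for open balls in $\R^d$ and $\D(z,s)$ for open discs in $\C$. The support function of $\Omega$ is $H(\omega)=\sup_{x\in\Omega}\omega\cdot x$.

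\subsection{Full and trimmed ridge families}
Fix $a_G,a_D>0$. The activation $\sigma$, the width $\eps$ and the margin $\Delta$ are given by one of the rows
\[
\begin{array}{lll}
 \sigma_G(t)=e^{-t^2},&\eps=\sqrt T/M,&\Delta=a_GT/M,\\[2pt]
 \sigma_D(t)=\tanh(t+1)-\tanh(t-1),&\eps=T/M,&\Delta=a_DT^2/M.
\end{array}
\]
The proofs use only $T\asymp\log M$, so the choice $T=\log(M+1)$ of \cite{BD2} is also covered. Both activations have modulus at most $2$ on $|\im z|\le1/2$. Moreover,
\begin{equation}\label{eq:sD}
 \sigma_D(z)=\frac{\sinh2}{\cosh(z+1)\cosh(z-1)}=\frac{2\sinh2}{\cosh2z+\cosh2},
\end{equation}
so $\sigma_D$ is holomorphic and bounded on $|\re z|\ge2$.

Fix integers $q_M\asymp M$ and put $k_M=\lceil(q_M+1)/2\rceil$. Let $n_\theta=q_M+1$ if this number is even, and $n_\theta=2(q_M+1)$ otherwise. The \emph{product grid} starts from the points of the unit circle at angles $2\pi a/n_\theta$, $0\le a<n_\theta$. For $p=3,\dots,d$, each point $\xi$ is replaced by the points $(\sqrt{1-t^2}\,\xi,t)$, where $t$ ranges over the zeros of the Jacobi polynomial of degree $k_M$ with both parameters $(p-3)/2$.

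A subset of $\Sph$ is \emph{quasi-uniform} if its points are $c/M$-separated and every point of $\Sph$ is within $C/M$ of it. We consider direction sets $X_M=-X_M$ of two kinds.
\begin{itemize}
\item[(U)] $X_M$ is quasi-uniform and $d\ge2$. This includes the product grid for $d=2$.
\item[(P)] $X_M$ is the product grid and $d\ge3$.
\end{itemize}

A \emph{full family}, as in \cite{BD1}, consists of the features $\sigma((\omega\cdot x-b)/\eps)$ with $\omega\in X_M$ and with $b$ given by one of two rules. The midpoint rule takes the midpoints of $\lfloor(R+\Delta)M/\kappa_0\rfloor$ equal subintervals of $(0,R+\Delta)$, where $\kappa_0>0$ is fixed. The Gauss-Legendre rule takes the $k_M$ Gauss-Legendre nodes of that interval.

For the \emph{trimmed family}, assume as in \cite{BD2} that $\Omega$ is connected and contains the origin, and let $h\asymp1/M$. The offsets in direction $\omega$ are the positive midpoints $(\ell+\frac12)h\le H(\omega)+\Delta$.

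Since $\sigma$ is even, $(\omega,b)$ and $(-\omega,-b)$ define the same feature. Choose one direction from each antipodal pair, and call these $\omega_1,\dots,\omega_J$. The features become
\[
 g_{\nu j}(x)=\sigma\Bigl(\frac{\omega_\nu\cdot x-b_{\nu j}}\eps\Bigr),\qquad b_{\nu1}<b_{\nu2}<\cdots,
\]
with at most $K\le CM$ signed offsets per direction. We also index them by a single letter $i\le N$. For a complex coefficient vector $v$, define the profiles, the ridge sum and the weights
\[
 F_\nu(t)=\sum_jv_{\nu j}\,\sigma\Bigl(\frac{t-b_{\nu j}}\eps\Bigr),\qquad
 V(x)=\sum_\nu F_\nu(\omega_\nu\cdot x),\qquad w_i=\sup_\Omega g_i.
\]
Let $\mathcal B$ be the set of signed offsets for a full family, and $\mathcal B=h(\Z+\frac12)$ for the trimmed family. In both cases, every pair $(\omega,b)\in X_M\times\mathcal B$ with $\dist(b,\omega\cdot\overline\Omega)\le\Delta$ defines a feature of the family.

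\subsection{Offsets and interior balls}

\begin{lemma}\label{lem:off}
The signed offsets satisfy
\begin{equation}\label{eq:sep}
 |b_{\nu j}-b_{\nu k}|\ge c(j-k)^2M^{-2}.
\end{equation}
Every subinterval of $[-R-\Delta,R+\Delta]$ of length $C/M$ meets $\mathcal B$. For the Gauss-Legendre rule, $[R+\Delta/2,R+\Delta]$ contains at least $cM\sqrt\Delta$ offsets.
\end{lemma}
\begin{proof}
For midpoints the claims are immediate, since $|j-k|\le CM$. The positive Gauss-Legendre offsets are $(R+\Delta)\sin^2(\varphi_j/2)$, $1\le j\le k_M$, where
\begin{equation}\label{eq:bruns}
 \frac{(2j-1)\pi}{2k_M+1}\le\varphi_j\le\frac{2j\pi}{2k_M+1}
\end{equation}
by \cite[Theorem~6.21.2]{Sze}. For $0\le\varphi'\le\varphi\le\pi$ we have $\sin^2\frac\varphi2-\sin^2\frac{\varphi'}2\ge\sin^2\frac{\varphi-\varphi'}2$. This gives \eqref{eq:sep} for offsets of equal sign. For opposite signs, use that the $j$th positive offset is at least $cj^2M^{-2}$. By \eqref{eq:bruns}, all gaps are $O(1/M)$, and the $l$th largest offset is within $Cl^2M^{-2}$ of $R+\Delta$. The other two claims follow.
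\end{proof}

A Lipschitz domain satisfies the interior cone condition. Hence, for all $y\in\overline\Omega$ and $0<\rho\le c$, there is a point $x_*$ with
\begin{equation}\label{eq:cone}
 B_{2\rho}(x_*)\subset\Omega,\qquad|x_*-y|\le C\rho.
\end{equation}
We call $\Omega$ \emph{round} if $\partial B_R(0)\subset\overline\Omega$, or equivalently if $H\equiv R$. We say that $\Omega$ has the \emph{interior ball property} if, for some fixed $\rho>0$, every point of $\overline\Omega$ lies in the closure of a ball $B_\rho(x_*)\subset\Omega$. Every $C^{1,1}$ domain has this property.

An index $(\nu,j)$ is \emph{$\rho$-covered} if some ball $B_\rho(x_*)\subset\Omega$ satisfies
\[
 |b_{\nu j}-\omega_\nu\cdot x_*|\le\rho+\Delta.
\]
A family is \emph{covered} if all its indices are $\rho$-covered with $\rho$ independent of $M$.

\begin{lemma}\label{lem:cov}
A full family on a round domain is covered. So is the trimmed family on a domain with the interior ball property.
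\end{lemma}
\begin{proof}
For the trimmed family, connectedness gives $y\in\overline\Omega$ with $|\omega_\nu\cdot y-b_{\nu j}|\le\Delta$. Take an interior ball whose closure contains $y$.

On a round domain, such a point $y$ exists on $\partial B_R(0)$. This sphere lies in the $(d-1)$-manifold $\partial\Omega$ and is open in it by invariance of domain. The rest of $\partial\Omega$ is therefore compact and misses a shell $\{R-2\rho<|x|<R\}$. The shell is connected and meets $\Omega$, so it lies in $\Omega$. Take the ball of radius $\rho$ that touches the sphere at $y$ from inside.
\end{proof}

\subsection{Sobolev Gram matrices}
Fix an integer $m\ge0$. Let $G$ be the Gram matrix of the $g_i$ in the full $H^m(\Omega)$ inner product, and let $\widetilde G$ be that of the normalized features $g_i/\|g_i\|_{H^m(\Omega)}$. Write $\kappa_2=\lambda_{\max}/\lambda_{\min}$, and put
\begin{equation}\label{eq:E}
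 E=\begin{cases}
 M^{2/3}T^{1/3},&\sigma=\sigma_G,\\
 M^{1/2}T,&\sigma=\sigma_D,\text{ midpoint offsets},\\
 M^{1/2}T^2,&\sigma=\sigma_D,\text{ Gauss-Legendre offsets}.
 \end{cases}
\end{equation}

\begin{theorem}[Exact orders for full families]\label{thm:main}
Consider a full family, with either offset rule, on any nonempty bounded Lipschitz domain $\Omega$. For all sufficiently large $M$, the matrices $G$ and $\widetilde G$ are positive definite, and $\log\kappa_2$ lies between two positive constant multiples of the corresponding entry below.
\begin{center}\upshape
\begin{tabular}{llcc}
\hline
Domain&Matrix&Case (U)&Case (P)\\
\hline
Not round&Gaussian, normalized&$M$&$MT$\\
Not round&Gaussian, raw&$M^2/T$&$M^2/T$\\
Not round&Tanh difference, raw or normalized&$M^2/T$&$M^2/T$\\
Round&Either activation, raw or normalized&$E$&$MT$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

The families of \cite{BD1} fall under (U) when $d=2$ and under (P) when $d\ge3$.

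\begin{theorem}[Trimmed families]\label{thm:trim}
Consider the trimmed family, and let $\kappa$ be $\kappa_2(G)$ or $\kappa_2(\widetilde G)$. For all sufficiently large $M$, the following hold.
\begin{enumerate}
\item[(i)] In case (U), $\log\kappa\ge cE$. If $\Omega$ has the interior ball property, then $\log\kappa\asymp E$.
\item[(ii)] For $\sigma_G$ and the product grid with $d=2$, $\log\kappa\le CM^{4/5}T^6$.
\item[(iii)] For $\sigma_G$ in case (P), $\log\kappa\asymp MT$.
\end{enumerate}
\end{theorem}

\subsection{Proof outline}
Both theorems reduce to estimates of the recovery constants
\[
 \alpha=\min_{v\ne0}\frac{\|V\|_{L^2(\Omega)}}{\max_i|v_i|},\qquad
 \widetilde\alpha=\min_{v\ne0}\frac{\|V\|_{L^2(\Omega)}}{\max_iw_i|v_i|}.
\]
Since $0<w_i\le2$, they satisfy
\begin{equation}\label{eq:aa}
 \widetilde\alpha\,\min_iw_i\le\alpha\le2\widetilde\alpha.
\end{equation}
The argument has three parts.
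\begin{enumerate}
\item If $V$ is small on an interior ball, each profile is close to a polynomial of degree $O(M)$ on the projection of that ball.
\item This closeness extends to a complex disc near the offset with the largest coefficient. There the Gaussian growth, or a tanh pole, distinguishes the profile from a polynomial. This bounds $\alpha$ or $\widetilde\alpha$ from below.
\item Cancellation among exterior ridges, nearly tangent ridges, or directions near a pole of the product grid gives the reverse bounds.
\end{enumerate}

\section{Direction selectors and local observation}\label{sec:sel}

\subsection{Selectors on the sphere}

\begin{lemma}\label{lem:sel}
There are homogeneous polynomials $P_1,\dots,P_J$ of a common degree $r\le CM$ with $P_\nu(\omega_\mu)=\delta_{\nu\mu}$ and $|P_\nu|\le\Lambda$ on $\Sph$. Here $\Lambda=2$ in case (U) and $\Lambda=e^{CMT}$ in case (P).
\end{lemma}
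\begin{proof}
Case (P) is \cite[Proposition~3.4]{BD1}, which bounds even the sum of the moduli of the coefficients of $P_\nu$ by $e^{CMT}$.

Case (U) is a standard interpolation fact; compare \cite{MP}. Let $n=\lceil AM\rceil$, $r=nd$ and $\Phi=(\mathsf U_n/(n+1))^d$, where $\mathsf U_n$ is the Chebyshev polynomial of the second kind. Then $\Phi(1)=1$ and $|\Phi(\cos\theta)|\le\min\{1,(n|\sin\theta|)^{-d}\}$.

For fixed $\nu$, the angles between $\omega_\nu$ and the other representatives have sines at least $c/M$. At most $C2^{l(d-1)}$ of these sines are below $2^{l+1}c/M$. Summing over $l\ge0$ gives
\[
 \sum_{\mu\ne\nu}|\Phi(\omega_\mu\cdot\omega_\nu)|\le CA^{-d}\le\tfrac12
\]
for a large fixed $A$. So the matrix $(\Phi(\omega_\mu\cdot\omega_\nu))$ has an inverse $(a_{\nu\mu})$ with absolute row sums at most $2$. Take $P_\nu(\xi)=\sum_\mu a_{\nu\mu}|\xi|^r\Phi(\omega_\mu\cdot\xi/|\xi|)$. This is a polynomial because $\Phi$ has degree $r$ and the parity of $r$.
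\end{proof}

\subsection{Isolation of one profile}
Let $\mathsf C_n$ be the Gegenbauer polynomial of degree $n$ and parameter $d/2$. It satisfies $|\mathsf C_n|\le(n+1)^{d-1}$ on $[-1,1]$. Normalize the measures on $B_1(0)$ and $\Sph$ to have mass one. For unit vectors $\omega,\xi$ and every homogeneous polynomial $P$ of degree $n$,
\begin{align}
 \int_{B_1(0)}\mathsf C_l(\omega\cdot y)\,\mathsf C_n(\xi\cdot y)\dd y
 &=\delta_{ln}\frac d{2n+d}\,\mathsf C_n(\omega\cdot\xi),\label{eq:geg1}\\
 \int_{\Sph}\mathsf C_n(\omega\cdot\xi)P(\xi)\dd\xi&=P(\omega).\label{eq:geg2}
\end{align}
For \eqref{eq:geg1}, see \cite{Pet} or \cite[Section~2]{KKLPP}. For \eqref{eq:geg2}, compare the generating function $(1-2ts+s^2)^{-d/2}$ with the Poisson kernel. This shows that $\mathsf C_n$ is the sum of the reproducing kernels for spherical harmonics of degrees $n,n-2,\dots$.

\begin{proposition}\label{prop:iso}
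There is a constant $C_1$ with the following property. Let $B_\rho(x_*)\subset\Omega$ with $\rho\ge1/M$, and put $I_\mu=\omega_\mu\cdot x_*+[-\rho,\rho]$. Suppose that every $F_\mu$ is bounded by $M^2$ on the complex $1/M$-neighborhood of $I_\mu$. Then for each $\nu$ there is a polynomial $p$ of degree less than $r$ with
\begin{equation}\label{eq:eta}
 \sup_{I_\nu}|F_\nu-p|\le\eta:=\Lambda M^{C_1}\bigl(\|V\|_{L^2(\Omega)}+e^{-M^2}\bigr).
\end{equation}
\end{proposition}
\begin{proof}
Since $1/M\le\eps/2$, each $F_\mu$ is holomorphic on its neighborhood, which contains the Bernstein ellipse of $I_\mu$ with parameter $e^{c/M}$. Bernstein's theorem \cite[Theorem~8.2]{Tre} bounds the error of approximation of degree $n$ by $CM^3e^{-cn/M}$. Hence there are polynomials $f_\mu=\sum_{n\le M^4}f_{\mu n}\mathsf C_n$ with
\[
 |F_\mu(\omega_\mu\cdot x_*+\rho t)-f_\mu(t)|\le e^{-M^2}/J\qquad(-1\le t\le1).
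\]
The sum $f(y)=\sum_\mu f_\mu(\omega_\mu\cdot y)$ then satisfies
\[
 \int_{B_1(0)}|f|\le CM^{d/2}\|V\|_{L^2(\Omega)}+e^{-M^2}.
\]
For $n\ge r$, the polynomial $P_\nu(\xi)(\omega_\nu\cdot\xi)^{n-r}$ is homogeneous of degree $n$ and equals $\delta_{\nu\mu}$ at $\omega_\mu$. By \eqref{eq:geg1} and \eqref{eq:geg2},
\[
 \frac d{2n+d}f_{\nu n}
 =\int_{\Sph}\int_{B_1(0)}f(y)\,\mathsf C_n(\xi\cdot y)\,P_\nu(\xi)(\omega_\nu\cdot\xi)^{n-r}\dd y\dd\xi.
\]
Thus $\sum_{r\le n\le M^4}|f_{\nu n}\mathsf C_n|\le\Lambda M^C\int_{B_1(0)}|f|$ on $[-1,1]$. Define $p$ by $p(\omega_\nu\cdot x_*+\rho t)=\sum_{n<r}f_{\nu n}\mathsf C_n(t)$.
\end{proof}

The hypothesis on the profiles holds whenever $\|v\|_\infty\le1$, because then $|F_\mu|\le2K$ on $|\im z|\le\eps/2$. Since $\log\Lambda\le CMT$, we also have, for $T\le S\le CM^2/T$,
\begin{equation}\label{eq:finish}
 \eta\ge e^{-CS}\quad\Longrightarrow\quad\|V\|_{L^2(\Omega)}\ge\Lambda^{-1}e^{-C'S}.
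\end{equation}
When proving such a lower bound for $\eta$, we may assume $\eta\le1$.

\subsection{Propagation of smallness}
Let $I$ be an interval of length $2\rho$, and let $\deg p\le r$. The Bernstein-Walsh inequality gives
\begin{equation}\label{eq:BW}
 |p(z)|\le\exp\bigl(r\sqrt{2\dist(z,I)/\rho}\bigr)\sup_I|p|.
\end{equation}
Indeed, the Green function $g$ of the complement of $[-1,1]$ satisfies $1+g^2/2\le\cosh g=(|z-1|+|z+1|)/2\le1+\dist(z,[-1,1])$.

We also need a form of the classical two-constants theorem.

\begin{lemma}\label{lem:two}
For $0<\lambda\le1$ there is $\vartheta\in(0,1)$ with the following property. Let $f$ be holomorphic with $|f|\le U$ on $\D(z_0,2s)$. Suppose that $|f|\le\eta U$ on a segment of length $\lambda s$ in $\overline\D(z_0,s)$, where $0<\eta\le1$. Then $|f|\le\eta^\vartheta U$ on $\overline\D(z_0,s)$.
\end{lemma}
\begin{proof}
Take $z_0=0$ and $s=1$. Let $u$ be the Green potential in $\D(0,2)$ of arc length on the segment. It is continuous, harmonic off the segment, and zero on $|z|=2$. With absolute constants, $u\le C$ everywhere and $u\ge c\lambda$ on $|z|\le1$. The maximum principle gives $\log|f/U|\le(u/C)\log\eta$.
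\end{proof}

\section{Gaussian coefficient recovery}\label{sec:G}

In this section $\sigma=\sigma_G$, so $M^2\eps^2=T$. For a chosen index $(\nu,j)$, write $F=F_\nu$, $b=b_{\nu j}$ and $\gamma(z)=e^{-(z-b)^2/\eps^2}$.

\subsection{Elimination of the other offsets}
Set
\[
 \mathcal Q(t)=\prod_{k\ne j}\Bigl(1-\frac t{b_{\nu k}-b}\Bigr),\qquad
 \mathcal Lf=\gamma\,\mathcal Q\Bigl(\frac{\eps^2}2\frac{\mathrm d}{\mathrm dz}\Bigr)\frac f\gamma.
\]
Up to a constant factor, $\mathcal L$ is the elimination operator of \cite[Lemma~5.2]{BD2}. We estimate it on a disc of arbitrary radius.

\begin{lemma}\label{lem:elim}
We have $\mathcal LF=v_{\nu j}\gamma$. The operator $\mathcal L$ maps polynomials of degree less than $r$ to polynomials of degree less than $r+K$. For every entire $f$, $z\in\C$ and $s>0$,
\[
 |\mathcal Lf(z)/\gamma(z)|\le e^{CT/s}\max_{\overline\D(z,s)}|f/\gamma|.
\]
\end{lemma}
\begin{proof}
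The quotient of the $k$th Gaussian by $\gamma$ is an eigenfunction of $\frac{\eps^2}2\frac{\mathrm d}{\mathrm dz}$ with eigenvalue $b_{\nu k}-b$. This proves the first claim. The second follows from $\gamma\frac{\eps^2}2(p/\gamma)'=\frac{\eps^2}2p'+(z-b)p$.

Write $\mathcal Q(t)=\sum_lq_lt^l$. For $t>0$, \eqref{eq:sep} and the product formula for $\sinh$ give
\[
 \sum_l|q_l|t^l\le\prod_{k\ge1}(1+CM^2t/k^2)^2\le e^{CM\sqrt t}.
\]
Taking $t=(l/M)^2$ yields $|q_l|\le(CM^2)^l/(l!)^2$. Cauchy's estimates now give the last claim, since $\sum_l|q_l|\,l!\,(\eps^2/2s)^l\le e^{CM^2\eps^2/s}$.
\end{proof}

\subsection{Recovery at a covered index}

\begin{proposition}\label{prop:Gcov}
Fix $\rho>0$. If $\|v\|_\infty=|v_{\nu j}|=1$ for a $\rho$-covered index $(\nu,j)$, then $\|V\|_{L^2(\Omega)}\ge\Lambda^{-1}e^{-CE}$.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:iso} to the covering ball, and assume $\eta\le1$. Then $\dist(b,I_\nu)\le\Delta$ and $|p|\le K+1$ on $I_\nu$. Put $s=A(T/M)^{2/3}$, where $A\ge1$ will be fixed. For large $M$ we have $\Delta\le s\le\rho$, and
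\[
 s^2/\eps^2=A^2E,\qquad M\sqrt s=\sqrt A\,E,\qquad T/s=E/A.
\]
On $\overline\D(b+3\ii s,s)$ we have $|\gamma|\ge e^{3A^2E}$. Lemma~\ref{lem:elim}, applied to $F$ at the center of this disc, gives a point $z_1$ with
\[
 |z_1-b|\le4s,\qquad|F(z_1)|\ge e^{(3A^2-C)E}.
\]
By \eqref{eq:BW}, $|p|\le e^{C\sqrt AE}$ on $\D(b,8s)$. Neither constant $C$ depends on $A$, so we can fix $A$ such that $|F(z_1)-p(z_1)|\ge1$.

Since $|F(z)|\le Ke^{(\im z)^2/\eps^2}$, we have $|F-p|\le e^{CE}$ on $\D(b,8s)$. The set $I_\nu\cap\overline\D(b,4s)$ contains a segment of length $s$, on which $|F-p|\le\eta$. Lemma~\ref{lem:two} at $z_1$ gives $1\le\eta^\vartheta e^{CE}$. Now use \eqref{eq:finish}.
\end{proof}

\subsection{Weighted recovery on every domain}
An exterior Gaussian is concentrated in a thin layer near $\partial\Omega$. We shrink the observation ball until this Gaussian varies on it by at most a factor $e^{CM}$.

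\begin{proposition}\label{prop:Gw}
Every full or trimmed Gaussian family satisfies $\widetilde\alpha\ge\Lambda^{-1}e^{-CM}$.
\end{proposition}
\begin{proof}
\emph{Step 1: choose the ball.}
Normalize $\max_iw_i|v_i|=1$, and let $(\nu,j)$ attain the maximum. Let $\delta\le2R+1$ be the minimum of $|\omega_\nu\cdot x-b|$ over $\overline\Omega$, attained at $y$. Then $|v_{\nu j}|=e^{\delta^2/\eps^2}$. Put
\[
 \delta_*=\delta+\eps\sqrt M,\qquad\rho=M\eps^2/\delta_*.
\]
We have $cT/M\le\rho\le\eps\sqrt M\le\delta_*$ and $\rho\to0$. Take $x_*$ from \eqref{eq:cone}, and let $t_*=\omega_\nu\cdot x_*$. For $|z-t_*|\le\rho$ we have $|(z-b)^2-\delta^2|\le C\rho\delta_*=CM\eps^2$. Therefore
\begin{equation}\label{eq:flat}
 e^{-CM}\le|v_{\nu j}\gamma(z)|\le e^{CM}\qquad(|z-t_*|\le\rho).
\end{equation}

\emph{Step 2: isolate the chosen Gaussian.}
Every term $v_ig_i$ has modulus at most one on $B_{2\rho}(x_*)$. Thus, for all $\mu$,
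\[
 |F_\mu(z)|\le Ke^{(\im z)^2/\eps^2}\qquad\text{if }|\re z-\omega_\mu\cdot x_*|\le2\rho.
\]
So Proposition~\ref{prop:iso} applies, and we assume $\eta\le1$. The last display and \eqref{eq:BW} give $|F-p|\le e^{CM}$ on $\D(t_*,\rho)$. By Lemma~\ref{lem:two}, $|F-p|\le\eta^\vartheta e^{CM}$ on $\overline\D(t_*,\rho/2)$. Lemma~\ref{lem:elim} with $s=\rho/4$, together with \eqref{eq:flat} and $T/\rho\le CM$, yields
\[
 |v_{\nu j}\gamma-\mathcal Lp|\le\eta^\vartheta e^{CM}\qquad\text{on }\overline\D(t_*,\rho/4).
\]

\emph{Step 3: remove the polynomial.}
Let $n=r+K\le CM$ and $z_1=t_*+\ii\rho/8$. Since $(\mathcal Lp)^{(n)}=0$, Cauchy's estimate gives
\begin{equation}\label{eq:nder}
 |v_{\nu j}\gamma^{(n)}(z_1)|\le(CM/\rho)^n\eta^\vartheta e^{CM}.
\end{equation}
The zeros $x_1,\dots,x_n$ of the Hermite polynomial $\mathsf H_n$ are real, with $|x_l|\le\sqrt{2n+1}$ \cite[Section~6.32]{Sze}, and
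\[
 \gamma^{(n)}(z)=(-2/\eps^2)^n\gamma(z)\prod_{l=1}^n(z-b-\eps x_l).
\]
At $z_1$, each factor of the product has modulus at least $\max\{\rho/8,\ \delta-C\eps\sqrt M\}$. This maximum is at least $c\delta_*$: use the second entry if $\delta\ge2C\eps\sqrt M$, and note that $\rho\asymp\delta_*$ otherwise. As $\delta_*/\eps^2=M/\rho$, the left side of \eqref{eq:nder} is at least $e^{-CM}(cM/\rho)^n$. Hence $\eta\ge e^{-CM}$, and \eqref{eq:finish} applies.
\end{proof}

\subsection{Trimmed families on planar Lipschitz domains}
A ridge through a corner need not be covered. Seen from the corner, however, the parameter grid is a curved lattice, and few of its points lie close to a given one. We count them by the rational-line method for integer points near a curve; see Huxley \cite{Hux}.

\begin{proposition}\label{prop:corner}
Let $d=2$ and $L=M^{2/5}T^3$. The trimmed Gaussian family with the product grid satisfies $\alpha\ge e^{-CL^2}$.
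\end{proposition}
\begin{proof}
Let $\|v\|_\infty=1$, and choose a feature whose coefficient has modulus one. After a rotation, its direction is $(1,0)$. Let $b$ be its signed offset, and fix a ball $B_\rho(0)\subset\Omega$. If $|b|\le\rho$, Proposition~\ref{prop:Gcov} applies. So let $|b|>\rho$, and suppose that $\|V\|_{L^2(\Omega)}\le e^{-AL^2}$. We derive a contradiction for a large fixed $A$.

Choose $y$ with $y_1=b$ and $\dist(y,\Omega)\le\Delta$. Write $\omega(\theta)=(\cos\theta,\sin\theta)$. Reindex the features by pairs $(\nu,j)\in\Z^2$ with $-J/2<\nu\le J/2$, so that $(\nu,j)$ has direction $\omega(\pi\nu/J)$ and offset $b+jh$. Put
\begin{equation}\label{eq:coords}
 \phi(t)=\frac{\omega(\pi t/J)\cdot y-b}h,\qquad\theta=\frac{\pi\nu}J,\qquad\beta=\frac h\eps\bigl(j-\phi(\nu)\bigr).
\end{equation}
Then $\phi(0)=0$ and $|\beta|\le CM$. Because $|b|>\rho$, we have $|\phi''(t)|\asymp1/M$ for $|t|\le cM$. Sums without indices run over all features, so that
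\[
 V_*(z):=V(y+\eps z)=\sum v\,e^{-(\omega(\theta)\cdot z-\beta)^2}.
\]

\emph{Step 1: continue $V_*$ to a complex neighborhood.}
By \eqref{eq:cone}, there is a real disc $B_{2L}(z_*)$ with $|z_*|\le CL$ on which $\|V_*\|_{L^2}\le\eps^{-1}e^{-AL^2}$. On $\R^2$ we have $|V_*|\le N$ and $|\nabla V_*|\le N$. Hence, on $B_L(z_*)$,
\[
 |V_*|^2\le CN\|V_*\|_{L^2(B_{2L}(z_*))}\le e^{-AL^2/2}.
\]
Also $|V_*(z)|\le Ne^{|\im z|^2}$ on $\C^2$. Start from a square of side $L$ in $B_L(z_*)$, and apply Lemma~\ref{lem:two} in each variable with center $0$ and $s=CL$. For large fixed $A$, this gives
\begin{equation}\label{eq:poly}
 |V_*(z)|\le e^{(C-\vartheta^2A/4)L^2}\le e^{-200L^2}\qquad(|z_1|,|z_2|\le L).
\end{equation}

\emph{Step 2: bound the moments of the coefficients.}
Let $l$ be an integer with $|l|\le2L^2/T$, and let $\xi\in\C$ be within distance one of $[L,3L]$. The Hermite generating function gives
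\begin{equation}\label{eq:herm}
 \sum v\,e^{\ii l\theta}\bigl(e^{\ii\xi\beta}+(-1)^le^{-\ii\xi\beta}\bigr)e^{-\beta^2}
 =2e^{-\xi^2/4}\sum_{\substack{k\ge0\\k\equiv l\ (2)}}\frac{(\ii\xi/2)^k}{k!}Z_k,
\end{equation}
where $Z_k=\sum v\,e^{\ii l\theta}\mathsf H_k(\beta)e^{-\beta^2}$. We have $|\mathsf H_k(\beta)|\le(2^kk!)^{1/2}e^{\beta^2/2}$ by \cite{Ind}, and $|\xi|\le4L$. So the $k$th term of the series is at most $N(22L^2/k)^{k/2}$, read as $N$ when $k=0$. The terms with $k<|l|$ or $k>88L^2$ therefore contribute $e^{o(L^2)}$.

For the remaining $k$,
\[
 Z_k=(\partial_1+\ii\partial_2)^{(k+l)/2}(\partial_1-\ii\partial_2)^{(k-l)/2}V_*(0).
\]
By \eqref{eq:poly} and Cauchy's estimates, $|Z_k|\le2^kk!L^{-k}e^{-200L^2}$. These terms are at most $4^ke^{-200L^2}$, and they sum to at most one. Thus \eqref{eq:herm} has modulus at most $e^{-L^2/5}$. Differentiating $a$ times in $\xi$ and using Cauchy's estimate again, we obtain
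\begin{equation}\label{eq:mom}
 \Bigl|\sum v\,e^{\ii l\theta}\beta^a\cos(\xi\beta)e^{-\beta^2}\Bigr|\le a!\,e^{-L^2/5}
\end{equation}
whenever $|l|\le2L^2/T$, $a\equiv l\pmod2$ and $\xi\in[L,3L]$.

\emph{Step 3: localize, and annihilate the nearby lattice points.}
Dirichlet's theorem gives coprime integers $p,q$ with $1\le q\le M^{1/3}$ and $|q\phi'(0)-p|\le M^{-1/3}$. Set
\[
 n=M^{3/5}/q,\qquad n'=\lceil nT^2\rceil,\qquad k_0=\lfloor L^2/(2Tn')\rfloor.
\]
All three tend to infinity uniformly in $q$. Define the window
\[
 \chi(\theta,\beta)=\Bigl(\frac{\sin k_0\theta}{k_0\sin\theta}\Bigr)^{2n'}
 \Bigl(\frac{\sin(L\beta/2n')}{L\beta/2n'}\Bigr)^{2n'}.
\]
Call a feature \emph{near} if $|\theta|\le\pi/k_0$ and $|\beta|\le4n'/L$. We have $0\le\chi\le1$ and $\chi(0,0)=1$, and $\chi\le4^{-n'}$ at every feature that is not near. A near feature satisfies
\[
 |\nu|\le\ell_1:=CnM^{1/5}T^{-3}=o(M),\qquad|j-\phi(\nu)|\le\ell_2:=CnM^{-2/5}T^{-1/2}.
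\]
Taylor's formula then gives
\[
 |qj-p\nu|\le q\ell_2+M^{-1/3}\ell_1+Cq\ell_1^2/M
 \le Cn\bigl(M^{-1/15}+T^{-6}\bigr)\le n.
\]

If a near feature has $qj=p\nu$, then $q$ divides $\nu$ and $|\phi(\nu)-p\nu/q|\le\ell_2$. Since $|\phi''|\asymp1/M$, the real solutions of this inequality in $[-\ell_1,\ell_1]$ form at most two intervals, each of length at most $C\sqrt{M\ell_2}$. So the set $\mathcal Z$ of nonzero values of $\nu$ that occur has at most $2+C\sqrt{M\ell_2}/q\le2+CnT^{-1/4}\le n$ elements. The product
\[
 \Pi=\prod_{\substack{\ell\in\Z\\0<|\ell|\le n}}\Bigl(1-\frac{qj-p\nu}\ell\Bigr)\prod_{\nu'\in\mathcal Z}\Bigl(1-\frac\nu{\nu'}\Bigr)
\]
equals one at $(0,0)$ and vanishes at all other near features.

\emph{Step 4: build a test function from the moments.}
Solving \eqref{eq:coords} for $\nu$ and $j$, write $\Pi=\sum_{a\le2n}\pi_a(\theta)\beta^a$. The $\pi_a$ are entire and bounded by $M^{Cn}$ for complex $|\theta|\le1$. With $\theta=\frac12\arcsin u$, the function $\pi_a(\theta)/\cos^a\theta$ is holomorphic and bounded by $M^{Cn}$ on $|u|\le1/2$.

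Let $\pi_a^*(\theta)$ be $\cos^a\theta$ times the Taylor polynomial of degree $n'$ of this function, evaluated at $u=\sin2\theta$. Then $\pi_a^*$ is a trigonometric polynomial of degree at most $2n+2n'\le L^2/T$, whose frequencies have the parity of $a$. The moduli of its Fourier coefficients sum to at most $M^{Cn}2^{n'}$. For $|\theta|\le\pi/k_0$ we have $|u|\le1/4$, so $|\pi_a-\pi_a^*|\le M^{Cn}2^{-n'}$ there. Put
\[
 \Psi=\chi(\theta,\beta)\cos(2L\beta)e^{-\beta^2}\sum_{a\le2n}\pi_a^*(\theta)\beta^a.
\]
At every feature, near or not, $\Psi$ differs from the indicator of $(0,0)$ by at most $M^{Cn}2^{-n'}=o(1/N)$. Hence $|\sum v\Psi|\ge1/2$.

On the other hand, the first factor of $\chi$ is a convex combination of the functions $e^{\ii l\theta}$ with $l$ even and $|l|\le L^2/T$. The second is the Fourier transform of a symmetric probability measure on $[-L,L]$. Its product with $\cos(2L\beta)$ is therefore an average of $\cos(\xi\beta)$ over $\xi\in[L,3L]$. By \eqref{eq:mom},
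\[
 \Bigl|\sum v\Psi\Bigr|\le M^{Cn}2^{n'}e^{-L^2/5}.
\]
This tends to zero because $n'\le CM^{3/5}T^2$, which is the desired contradiction.
\end{proof}

\section{Tanh-difference coefficient recovery}\label{sec:D}

We clear only the poles that lie close to the offset under consideration, and then read off its coefficient from a residue.

\begin{proposition}\label{prop:D}
Every full or trimmed tanh-difference family satisfies $\alpha\ge e^{-CM^2/T}$. A covered family satisfies $\alpha\ge\Lambda^{-1}e^{-CE}$.
\end{proposition}
\begin{proof}
\emph{Step 1: fix the scale.}
Take $s=2R+1$ for the first claim and $s=\Delta$ for the second. In both cases, each offset is within distance $s$ of the corresponding projection of some interior ball of a fixed radius $\rho$. Also $s/\eps\ge a_DT$.

An interval of length $10s$ contains at most $n_s$ offsets of one direction. Here $n_s=CMs$ for midpoints and, by \eqref{eq:sep}, $n_s=CM\sqrt s$ for Gauss-Legendre nodes. Put
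\[
 S=M\sqrt s+n_ss/\eps.
\]
Then $S\asymp M^2/T$ in the first case and $S\asymp E$ in the second. Let $\|v\|_\infty=1$ and assume $\eta\le1$. By \eqref{eq:finish}, it suffices to prove $\eta\ge e^{-CS}$.

\emph{Step 2: clear the nearby poles.}
Fix any index $(\nu,j)$, drop $\nu$ from the notation, and put $b=b_j$. Proposition~\ref{prop:iso} gives an interval $I$ of length $2\rho$ with $\dist(b,I)\le s$, and a polynomial $p$ with $|F-p|\le\eta$ on $I$. Set $u_k=(z-b_k)/\eps$ and
\[
 W(z)=\prod_{k:\,|b_k-b|\le5s}\cosh(u_k+1)\cosh(u_k-1).
\]
On $\D(b,4s)$, each factor of $W$ is at most $e^{Cs/\eps}$ in modulus. The terms of $F$ with $|b_k-b|>5s$ are holomorphic and bounded there, since $|\re u_k|\ge2$. By \eqref{eq:sD}, $W$ and $WF$ are thus holomorphic and bounded by $e^{CS}$ on this disc. The same bound holds for $p$ by \eqref{eq:BW}.

The set $I\cap\overline\D(b,2s)$ contains a segment of length $\min\{s,\rho\}\ge cs$. Lemma~\ref{lem:two} gives
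\begin{equation}\label{eq:WF}
 |W(F-p)|\le\eta^\vartheta e^{CS}\qquad\text{on }\overline\D(b,2s).
\end{equation}

\emph{Step 3: take residues.}
The $k$th term of $F$ has simple poles at $b_k\pm\eps+\ii\pi\eps(\Z+\frac12)$, with residues $\mp\eps v_k$. Let $\zeta=b+\eps+\ii\pi\eps/2$. By \eqref{eq:sep}, the only such points in $\D(\zeta,4M^{-3})$ are $\zeta$ and at most one point $b_l-\eps+\ii\pi\eps/2$. If the latter occurs, then $l>j$; it may coincide with $\zeta$.

One of the two circles about $\zeta$ with radii $M^{-3}$ and $3M^{-3}$ stays at distance at least $M^{-3}$ from all the listed points. It lies in $\D(b,2s)$. The modulus of $\cosh u$ is at least a constant times the smaller of $1$ and the distance from $u$ to its zeros. Hence $|W|\ge M^{-Cn_s}\ge e^{-CS}$ on that circle. Integrating $F-p$ over it and using \eqref{eq:WF}, we find that
\[
 |v_j|\le\eta^\vartheta e^{CS},\qquad\text{or}\qquad|v_j-v_l|\le\eta^\vartheta e^{CS}\quad\text{for some }l>j.
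\]
The number $\eta$ in \eqref{eq:eta} does not depend on the ball. Downward induction on $j$ in each direction gives $1=\|v\|_\infty\le K\eta^\vartheta e^{CS}$, as required.
\end{proof}

\section{Gram eigenvalues and upper bounds}\label{sec:gram}

\begin{lemma}\label{lem:gram}
If $\alpha>0$, then $G$ and $\widetilde G$ are positive definite, and
\[
 \log(1/\alpha)-CT\le\log\kappa_2(G)\le2\log(1/\alpha)+CT.
\]
The same inequalities hold with $\widetilde\alpha$ and $\widetilde G$.
\end{lemma}
\begin{proof}
For each fixed $l\ge0$,
\begin{equation}\label{eq:col}
 M^{-C}w_i\le\|g_i\|_{H^l(\Omega)}\le M^Cw_i.
\end{equation}
The upper bound follows from $|\sigma^{(k)}(t)|\le C_k(1+|t|)^k\sigma(t)$. The same inequality gives $|\nabla\log g_i|\le CM^2$ on $B_R(0)$. For the lower bound, apply \eqref{eq:cone} with $\rho=M^{-2}$ at a maximum point of $g_i$ in $\overline\Omega$.

By Lemma~\ref{lem:off}, some hyperplane $\omega_\nu\cdot x=b_{\nu j}$ meets $\Omega$, so $1\le\max_iw_i\le2$. The largest eigenvalue of a Gram matrix lies between its largest diagonal entry and its trace. For both matrices, it therefore lies between $M^{-C}$ and $M^C$.

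Next, $\|V\|_{H^m}^2\ge\alpha^2\|v\|_2^2/N$ gives $\lambda_{\min}(G)\ge\alpha^2/N$. Conversely, let $v$ attain $\alpha$, with $\|v\|_\infty=1$. The interpolation inequality \cite[Theorem~5.2]{AF} and \eqref{eq:col} give
\[
 \lambda_{\min}(G)\le\|V\|_{H^m}^2\le C\|V\|_{L^2}\|V\|_{H^{2m}}\le M^C\alpha.
\]
The Rayleigh quotient of $\widetilde G$ is $\|V\|_{H^m}^2/\sum_i|v_i|^2\|g_i\|_{H^m}^2$. By \eqref{eq:col}, the same argument with $\max_iw_i|v_i|=1$ gives $M^{-C}\widetilde\alpha^2\le\lambda_{\min}(\widetilde G)\le M^C\widetilde\alpha$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:trim}]
We use \eqref{eq:aa} and Lemma~\ref{lem:gram} throughout. Recall that $\log\Lambda$ is bounded in case (U) and is $O(MT)$ in case (P).

Propositions~\ref{prop:Gw} and~\ref{prop:D} give positive definiteness for all families, and the first and third rows of the table. Gaussian features have $w_i\ge e^{-CM^2/T}$, so Proposition~\ref{prop:Gw} also gives the second row. The fourth row and Theorem~\ref{thm:trim}(i) follow from Lemma~\ref{lem:cov} and Propositions~\ref{prop:Gcov} and~\ref{prop:D}.

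Theorem~\ref{thm:trim}(ii) follows from Proposition~\ref{prop:corner}. In the trimmed family $w_i\ge\sigma(\Delta/\eps)\ge M^{-C}$, so Proposition~\ref{prop:Gw} gives part (iii).
\end{proof}

\section{Condition-number lower bounds}\label{sec:low}

Each test vector below is supported on a subset of the features and is extended by zero.

\begin{lemma}[Cancellation]\label{lem:can}
For each $x\in\Omega$, let $f(\cdot,x)$ be holomorphic and bounded by $U$ on the polydisc $\{\zeta\in\C^k:\|\zeta\|_\infty\le s\}$. Let $\zeta_1,\dots,\zeta_Q$ satisfy $\|\zeta_i\|_\infty\le\lambda s$ with $\lambda\le1/2$. If $n$ is a positive integer with $n^k<Q$, there is a vector $v$ with $\|v\|_\infty=1$ and
\[
 \Bigl|\sum_iv_if(\zeta_i,x)\Bigr|\le k2^kQU\lambda^n\qquad(x\in\Omega).
\]
\end{lemma}
\begin{proof}
Choose $v$ so that $\sum_iv_iP(\zeta_i)=0$ for the $n^k$ monomials $P$ whose exponents are all less than $n$. By Cauchy's estimates, the other terms of the Taylor series of $f(\zeta_i,x)$ sum to at most $Uk\lambda^n(1-\lambda)^{-k}$ in modulus.
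\end{proof}

\subsection{Exterior offsets}
The first part of the next proposition extends the ellipsoid examples of \cite[Section~7]{BD1}, using the same mechanisms.

\begin{proposition}\label{prop:ext}
Consider a full family.
\begin{enumerate}
\item[(a)] Suppose that $\Omega$ is not round. For $\sigma_G$, we have $\alpha\le e^{-cM^2/T}$ and $\widetilde\alpha\le e^{-cM}$. For $\sigma_D$, we have $\widetilde\alpha\le e^{-cM^2/T}$.
\item[(b)] Suppose that $\Omega$ is round. For $\sigma_D$ with Gauss-Legendre offsets, we have $\widetilde\alpha\le e^{-c\sqrt MT^2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
The sets $X_M$ become dense in $\Sph$. In case (P), this holds because Jacobi zeros become dense in $[-1,1]$ \cite[Theorem~6.1.1]{Sze}. In (a), continuity of $H$ therefore gives a fixed $\delta\in(0,R/4)$ and, for each large $M$, a direction $\omega\in X_M$ with $H:=H(\omega)\le R-4\delta$. By Lemma~\ref{lem:off}, there are $Q\asymp M$ offsets $b_i$ in $[R-\delta,R]$. Write $u=H-\omega\cdot x\ge0$ for $x\in\Omega$.

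\emph{The Gaussian.}
Each selected feature is at most $e^{-9\delta^2/\eps^2}$ on $\Omega$, which bounds $\alpha$. The function
\[
 f(\zeta,x)=\exp\bigl(-(u^2+2(R+\zeta-H)u)/\eps^2\bigr)
\]
has modulus at most one for $|\zeta|\le2\delta$, and $f(b_i-R,\cdot)=g_i/w_i$. Lemma~\ref{lem:can} with $\lambda=1/2$ and $n=Q-1$ bounds $\widetilde\alpha$.

\emph{The tanh difference.}
By \eqref{eq:sD}, $\sigma_D(z)=\mathcal R(e^{2z})$, where
\[
 \mathcal R(t)=\frac{4t\sinh2}{(1+e^2t)(1+e^{-2}t)}
\]
is bounded on $|t|\le e^{-3}$. Suppose that $Q\ge2$ offsets satisfy $3\eps\le\delta'\le b_i-H\le\delta''$. Apply Lemma~\ref{lem:can} with
\[
 f(\zeta,x)=\mathcal R(\zeta e^{-2u/\eps}),\quad\zeta_i=e^{-2(b_i-H)/\eps},\quad s=e^{-3},\quad\lambda=e^{-\delta'/\eps}.
\]
Since $f(\zeta_i,\cdot)=g_i$ and $w_i\ge ce^{-2\delta''/\eps}$, we obtain
\[
 \widetilde\alpha\le CQ\exp\bigl((2\delta''-(Q-1)\delta')/\eps\bigr).
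\]
For (a), take $\delta'=3\delta$ and $\delta''=2R$. For (b), take any direction, so that $H=R$. Then use $\delta'=\Delta/2$, $\delta''=\Delta$ and the $Q\asymp M\sqrt\Delta$ offsets from Lemma~\ref{lem:off}.
\end{proof}

\subsection{Nearly tangent ridges}
We now let the direction vary analytically. Let $\omega=\xi+\ii\xi'\in\C^d$ satisfy $\omega\cdot\omega=1$. Then $\xi\perp\xi'$ and $|\xi|^2=1+|\xi'|^2$. For real $x$ with $|x|\le R$, write $\omega\cdot x=t+\ii t'$. Bessel's inequality gives $t'^2\le|\xi'|^2(R^2-t^2/|\xi|^2)$, and hence
\begin{equation}\label{eq:ell}
 t\le R|\xi|\le R+R|\xi'|^2,\qquad t'^2\le2R|\xi'|^2(R|\xi|-t).
\end{equation}

\begin{proposition}\label{prop:tan}
In case (U), consider a full family on a round domain, or the trimmed family. Then $\widetilde\alpha\le\exp(-cM^{2/3}T^{1/3})$ for $\sigma_G$, and $\widetilde\alpha\le\exp(-cM^{1/2}T)$ for $\sigma_D$.
\end{proposition}
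\begin{proof}
After a rotation, $(0,\dots,0,R)\in\overline\Omega$. We shall choose $\tau\to0$ with $M\tau\to\infty$. For $\zeta\in\C^{d-1}$ with $\|\zeta\|_\infty\le2\tau$, put $\omega(\zeta)=(\zeta,\sqrt{1-\zeta\cdot\zeta})$. Its imaginary part is $O(\tau)$.

By quasi-uniformity, $X_M$ contains $Q\asymp(M\tau)^{d-1}$ directions $\omega(\zeta_i)$ with $\zeta_i$ real and $\|\zeta_i\|_\infty\le\tau$. By the choice of coordinates and \eqref{eq:ell}, there is $C_2$, depending only on $R$ and $d$, such that
\[
 H(\omega(\zeta_i))\ge R-C_2\tau^2,\qquad R\,|\re\omega(\zeta)|\le R+C_2\tau^2.
\]
We apply Lemma~\ref{lem:can} to $f(\zeta,x)=\sigma((\omega(\zeta)\cdot x-b)/\eps)$, with $\lambda=1/2$, $n=\lfloor cM\tau\rfloor$ and a single offset $b\in\mathcal B$. Lemma~\ref{lem:off} permits both choices of $b$ below.

\emph{The Gaussian.}
Take $\tau=a(T/M)^{1/3}$ with a small fixed $a>0$, and $b\in[R-2C_2\tau^2,R-C_2\tau^2]$. Each hyperplane $\omega(\zeta_i)\cdot x=b$ meets $\overline\Omega$, so it defines a feature with $w_i=1$. By \eqref{eq:ell},
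\[
 t'^2-(t-b)^2\le C\tau^2\bigl(\tau^2+|t-b|\bigr)-(t-b)^2\le C\tau^4.
\]
Thus $|f|\le e^{C\tau^4/\eps^2}=e^{Ca^4E}$, while $M\tau=aE$. The lemma gives $\widetilde\alpha\le CQe^{(Ca^4-ca)E}$, with constants independent of $a$. Choose $a$ so that $Ca^4\le ca/2$.

\emph{The tanh difference.}
Take $\tau^2=\Delta/(4C_2)$ and $b\in[R+\Delta/2,R+3\Delta/4]$. Then $0\le b-H(\omega(\zeta_i))\le\Delta$, so we again have features of the family, now with $w_i\ge M^{-C}$. Since $t-b\le-\Delta/4\le-2\eps$, the function $f$ is holomorphic and bounded by a constant. The lemma gives $\widetilde\alpha\le M^Ce^{-cM\sqrt\Delta}$.
\end{proof}

\subsection{Directions near a pole}
On the unit ball with midpoint offsets, the resulting condition-number bound is due to Bi and Deng \cite[Theorem~6.1]{BD2}.

\begin{proposition}\label{prop:pole}
In case (P), $\widetilde\alpha\le e^{-cMT}$ for every full or trimmed Gaussian family, and for every full tanh-difference family on a round domain.
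\end{proposition}
\begin{proof}
The first lift in the product grid uses Legendre zeros, and later lifts do not increase the first two coordinates. By \eqref{eq:bruns}, $X_M$ therefore contains the points $\omega(2\pi a/n_\theta)$, $0\le a<n_\theta$, of a circle
\[
 \omega(\theta)=(s\cos\theta,s\sin\theta,\omega'),\qquad0<s\le C/M.
\]
On the strip $|\im\theta|\le\frac12\log M$ we have $|\im\omega(\theta)|\le CM^{-1/2}$. For $x\in\Omega$ and $b\in\mathcal B$, put $f(\theta)=\sigma((\omega(\theta)\cdot x-b)/\eps)$.

For $\sigma_G$, fix $x_0\in\Omega$ and choose $b$ within $C/M$ of $\omega(0)\cdot x_0$. All $n_\theta$ hyperplanes then meet $\Omega$, so they define features with $w_i=1$. On the strip, $|f|\le e^{C/(M\eps^2)}=e^{CM/T}$.

For $\sigma_D$, choose $b\in[R+\Delta/2,R+\Delta]$, so that $w_i\ge M^{-C}$. On the strip, \eqref{eq:ell} gives $\re\omega(\theta)\cdot x\le R+C/M\le b-2\eps$. So $f$ is holomorphic and bounded by a constant there.

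In both cases, shifting the contour bounds the Fourier coefficients by $|\widehat f(l)|\le e^{CM/T}M^{-|l|/2}$. As $n_\theta\asymp M$ is even,
\[
 \Bigl|\sum_{a=0}^{n_\theta-1}(-1)^af(2\pi a/n_\theta)\Bigr|
 =n_\theta\Bigl|\sum_{l\equiv n_\theta/2\ (n_\theta)}\widehat f(l)\Bigr|
 \le Cn_\theta e^{CM/T}M^{-n_\theta/4}\le e^{-cMT},
\]
uniformly for $x\in\Omega$.
\end{proof}

\subsection{Optimality on each domain}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:trim}]
By \eqref{eq:aa} and Lemma~\ref{lem:gram}, an upper bound for $\widetilde\alpha$ gives a lower bound for both condition numbers. An upper bound for $\alpha$ gives one for $\kappa_2(G)$.

The entries $MT$ of the table and Theorem~\ref{thm:trim}(iii) follow from Proposition~\ref{prop:pole}. The other entries of the first three rows follow from Proposition~\ref{prop:ext}(a). The entry $E$ follows from Proposition~\ref{prop:ext}(b) for $\sigma_D$ with Gauss-Legendre offsets, and from Proposition~\ref{prop:tan} otherwise. Proposition~\ref{prop:tan} also gives Theorem~\ref{thm:trim}(i).
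\end{proof}

\section{Conclusion}

For the full families, Theorem~\ref{thm:main} determines the order of $\log\kappa_2$ on every bounded Lipschitz domain. Three effects account for the orders. Offsets far outside the domain give $M^2/T$, which normalization reduces to $M$ for the Gaussian. Clustering of the product grid near its poles gives $MT$ when $d\ge3$. When both effects are absent, ridges nearly tangent to the boundary give the sublinear order $E$ in \eqref{eq:E}.

For trimmed families on planar domains with corners, we have not found the exact order. For the Gaussian it lies between $M^{2/3}T^{1/3}$ and $M^{4/5}T^6$. For the tanh difference it lies between $M^{1/2}T$ and the bound $M$ of \cite{BD2}. Finally, the approximation theorem of \cite{BD0} is stated for the product grid; our results for other quasi-uniform direction sets concern conditioning only.

\end{document}
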